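\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[How unidentifiable are divergence times?]{How unidentifiable are divergence times in rates--across--sites models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Evans and Warnow found a three-taxon tree on which two nearby values of an edge-length, paired with different distributions of rates across sites, produce identically distributed data. They asked how far apart such values can be. We show that the phenomenon occurs on every tree and under every reversible substitution model, for generic edge-lengths and every rate distribution with infinite support, the gamma distributions included. For the Neyman, Jukes--Cantor and Kimura models we determine exactly which edge-lengths can be confused. In the original example a deep divergence time can be overstated by an arbitrarily large factor, even when the true rates are exactly gamma. We then find the size of the ambiguity on large binary trees, with no restriction on the competing rate distribution. For instance, under the Neyman model with gamma rates, $n$ taxa and edge-lengths in a fixed compact subinterval of $(0,\infty)$, the largest undetectable error in relative edge-lengths is $\exp(-2^{n+O(\log n)})$ for typical edge-lengths and $\exp(-\Theta(n))$ in the worst case.
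\end{abstract}

\maketitle

\section{Introduction}

The dates attached to the nodes of a phylogeny are computed from edge-lengths, and these are usually estimated by fitting a Markov model of substitution to aligned sequences. Such estimates can only be consistent if the edge-lengths are {\em identifiable}, meaning that the probability distribution of the data determines them. Most models in use let each site evolve at its own speed, drawn independently from an unknown {\em rate distribution}. Identifiability in these {\em rates--across--sites} models depends on how much is assumed about that distribution.

If it is known to be a gamma distribution, the situation is good. Allman, An\'e and Rhodes \cite{AAR08} proved that the general time-reversible model is then identifiable for generic parameters, and for all parameters when there are four states. Invariable sites are treated in \cite{CH11}, and the information in pairs of sequences is studied in \cite{Ste09,WS10}. If nothing is assumed, then Steel, Sz\'ekely and Hendy \cite{SSH94} showed that, under the Neyman two-state model, specially chosen edge-lengths and rate distributions make all tree topologies produce the same data. In the other direction, Mossel and Roch \cite{MR13} proved that the topology of a sufficiently large tree is identifiable when the competing models have edge-lengths bounded above and below and rate distributions without too much mass near zero. They sort the sites according to their approximate rates. Their theorems leave open whether edge-lengths on a large tree are determined exactly.

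Our starting point is the work of Evans and Warnow \cite{EW04}. They studied the Neyman model on a clock-like tree with three taxa, a known root state and a single unknown edge-length $\tau$. Their result is that, for generic $\tau$ and a generic member of a nine-parameter family of rate distributions, some other length $\sigma$ and some other smooth unimodal rate distribution give the same distribution of data. The argument reaches distributions arbitrarily near a gamma distribution, but does not cover the gamma distributions themselves. It is also local, and they asked how distant $\sigma$ and $\tau$ can be.

We strengthen their theorem in three ways.

First, unidentifiability is the rule. On any tree, under any reversible model, for generic edge-lengths and for {\em every} rate distribution with infinite support, {\em every} sufficiently small change of the edge-lengths can be cancelled exactly by a change of the rate distribution (Theorem~\ref{thm:local}). The change can preserve the tails, any finite number of moments, and the property of having a smooth unimodal density.

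Second, we answer the question of distance. For the Neyman, Jukes--Cantor and Kimura models, two vectors of edge-lengths can be confused if and only if they put a certain finite list of linear forms in the same order (Theorem~\ref{thm:global}). In the example of \cite{EW04}, where the known edges have length $1$, distinct lengths $\sigma$ and $\tau$ can be confused exactly when both are less than $1$ or both are greater than $1$. If the true rates have any fixed gamma distribution, then every ratio $\sigma/\tau>\log 2$ becomes possible as $\tau\to\infty$, and no ratio below $\log 2$ does (Theorem~\ref{thm:gamma}).

Third, and this is our main result, we determine for the same models how much ambiguity remains on a binary tree with $n$ taxa and edge-lengths bounded above and below. The true rate distribution is fixed, while the competing edge-lengths and rate distribution are arbitrary. Let $D$ be the largest error in relative edge-lengths that leaves the distribution of the data unchanged. For typical edge-lengths, with or without a clock, and for any true rate distribution with a continuous density,
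\[
\exp(-CnN)\le D\le \exp(-N/n^{C}),
\]
where $N$ is the number of linear forms in the list just mentioned (Theorem~\ref{thm:typical}). This number grows exponentially: it is $2^{n-1}$ for the Neyman model without a clock. So adding taxa never restores identifiability, but it shrinks the ambiguity at a doubly exponential rate. For the least favorable edge-lengths, gamma rates and the Neyman or Jukes--Cantor model, the decay is exactly of singly exponential order (Theorem~\ref{thm:worst}). We know of no earlier bounds of this kind.

As in \cite{EW04}, the topology and the rate matrices are regarded as known. This makes the negative results stronger, but it is a real hypothesis in the upper bounds on $D$. Several of our tools are classical. The Fourier description of group-based models comes from \cite{ES93,SSH94}. The constructions use Chebyshev systems and their moment cones \cite{KS66}, and Theorem~\ref{thm:global} is an edge-length relative of the construction in \cite{SSH94} and of the convexity arguments in \cite{SV07}. The upper bounds count zeros of bounded analytic functions, as in the usual proof of the M\"untz--Sz\'asz theorem \cite[Chapter 15]{Rud87}.

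Section~\ref{section:basics} sets out the model. Section~\ref{section:constructions} contains the two general constructions, and Section~\ref{section:example} treats the three-taxon example. Large trees are the subject of Section~\ref{section:large}, and Section~\ref{section:conclusion} discusses consequences and open problems.

\section{Basics}
\label{section:basics}

Fix a rooted tree with edge set $E$, a distribution for the state at the root, and a rate matrix $Q_e$ on a finite state space for each edge $e$. We assume that each $Q_e$ is diagonalizable with real eigenvalues, as is true of all reversible rate matrices. The edge-lengths form a vector $t\in(0,\infty)^E$. A site with rate $r$ has transition matrix $\exp(rt_eQ_e)$ on $e$, and its states at the leaves are observed. The rate is drawn from a {\em rate distribution} $\mu$, by which we mean any probability measure on $[0,\infty)$ other than the point mass at $0$. Put
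\[
L_\mu(s)=\int e^{-sr}\,\mu(dr),\qquad M_\mu(s)=-L_\mu'(s)=\int re^{-sr}\,\mu(dr).
\]
Both functions are positive, strictly decreasing and log-convex on $(0,\infty)$, and holomorphic in the right half-plane. Moreover $M_\mu(s)\le 1/s$ and $|M_\mu(z)|\le M_\mu(\operatorname{Re}z)$.

We say that $(t',\nu)$ {\em mimics} $(t,\mu)$ if the two pairs give the same distribution at the leaves. We call $t'$ {\em compatible} with $(t,\mu)$ if this happens for some $\nu$. Positive multiples of $t$ are trivially compatible, so we measure ambiguity by
\[
d(t,t')=\log\frac{\max_e t'_e/t_e}{\min_e t'_e/t_e},\qquad
D(t,\mu)=\sup\{d(t,t'): t'\text{ compatible with }(t,\mu)\}.
\]
Relative edge-lengths are identifiable at $(t,\mu)$ precisely when $D(t,\mu)=0$.

Diagonalizing the $Q_e$ shows that the leaf distribution at rate $r$ has the form $\sum_{a\in\cA}c_ae^{-r\,a\cdot t}$. Here $\cA\subset[0,\infty)^E$ is a finite set containing $0$, the $c_a$ are non-zero vectors, and neither depends on $r$ or $t$. Hence $(t',\nu)$ mimics $(t,\mu)$ whenever
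\begin{equation}\label{eq:match}
L_\nu(a\cdot t')=L_\mu(a\cdot t)\qquad\text{for all }a\in\cA.
\end{equation}
We call the numbers $a\cdot t$ the {\em exponents} of $t$, and write $N(t)$ for the number of distinct exponents. The vectors that preserve all ties between exponents form the linear space
\[
U(t)=\{u\in\bR^E: a\cdot u=b\cdot u\text{ whenever }a,b\in\cA\text{ and }a\cdot t=b\cdot t\}.
\]
We call $t$ and $t'$ {\em concordant} if $(a-b)\cdot t$ and $(a-b)\cdot t'$ have the same sign (positive, negative or zero) for all $a,b\in\cA$.

In this paper a {\em group-based} model has state space $G=(\bZ/2\bZ)^k$ and the same rate matrix $Q(x,y)=q(x+y)>0$, $x\ne y$, on every edge. The root state is either uniform or known to be $0$. This covers the Neyman and Jukes--Cantor models and both Kimura models. For $\gamma\in G$ put
\[
\lambda(\gamma)=\sum_{h\ne0}q(h)\bigl(1-(-1)^{\gamma\cdot h}\bigr),
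\]
so that $\lambda(0)=0$ and $\lambda(\gamma)>0$ otherwise. Label each leaf $x$ by some $\chi_x\in G$, and let $\chi_e$ be the sum of the labels below $e$. Given $r$, the increments of the state $X$ along the edges are independent, and so
\[
\bE\Bigl[\prod_x(-1)^{\chi_x\cdot X_x}\Bigm| r\Bigr]
=\bE\bigl[(-1)^{(\sum_x\chi_x)\cdot X_{\rm root}}\bigr]\exp\Bigl(-r\sum_e\lambda(\chi_e)t_e\Bigr).
\]
The first factor on the right is $0$ or $1$. When it is $1$, we call $\chi=(\chi_e)_{e\in E}$ a {\em flow} and put $a(\chi)=(\lambda(\chi_e))_{e\in E}$. The left sides are the Fourier coefficients of the leaf distribution. Therefore $\cA=\{a(\chi):\chi\text{ a flow}\}$, and {\em for group-based models \eqref{eq:match} is necessary as well as sufficient}.

Throughout, $H$ is a fixed smooth non-decreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A density is {\em unimodal} if it is non-decreasing up to some point and non-increasing afterwards. We will use the following consequence of Rolle's theorem. If the $s_i$ are distinct and the $p_i$ are polynomials of degree less than $d_i$, not all zero, then $\sum_ip_i(r)e^{-s_ir}$ has fewer than $\sum_id_i$ real zeros.

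\section{The constructions}
\label{section:constructions}

In the first construction the true rate distribution is prescribed.

\begin{theorem}\label{thm:local}
Let $m\ge0$, and suppose that the open interval $J\subset(0,\infty)$ contains at least $N(t)+m$ points of the support of $\mu$. For every $t'\in U(t)$ sufficiently close to $t$ there is a smooth function $h$, supported in a fixed compact subset of $J$, such that $\nu=(1+h)\mu$ is a rate distribution with the same first $m$ moments as $\mu$, and $(t',\nu)$ mimics $(t,\mu)$. As $t'\to t$, the function $h$ and each of its derivatives tend uniformly to $0$.
\end{theorem}

\begin{proof}
Let $0=s_0<\dots<s_{N-1}$ be the exponents of $t$. Since $t'\in U(t)$, all the $a$ with $a\cdot t=s_i$ give the same value $s_i'=a\cdot t'$, and $s_0'=0$. We need
\begin{equation}\label{eq:linear}
\begin{split}
\int e^{-s_i'r}h(r)\,\mu(dr)&=L_\mu(s_i)-L_\mu(s_i'),\qquad 0\le i<N,\\
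\int r^jh(r)\,\mu(dr)&=0,\qquad 1\le j\le m.
\end{split}
\end{equation}
List the functions $e^{-s_i'r}$ and $r^j$ as $\psi_1,\dots,\psi_{N+m}$. Choose a smooth $w\ge0$ that has compact support in $J$ and is positive at $N+m$ points of the support of $\mu$. With $h=w\sum_kx_k\psi_k$, the equations \eqref{eq:linear} become a linear system for $x$ with matrix $(\int\psi_k\psi_l\,w\,d\mu)_{k,l}$.

At $t'=t$ the right side vanishes. The matrix is then positive definite, because no non-trivial combination of the $\psi_k$ has $N+m$ zeros. By continuity, the system is solvable for $t'$ near $t$, and $x\to0$ as $t'\to t$. In particular $1+h>0$ for $t'$ near $t$. The equation with $i=0$ says that $\nu$ has mass $1$, and \eqref{eq:match} holds.
\end{proof}

\noindent{\bf Remark.}
Let $V$ be any affine space of permitted edge-lengths. It might be all of $\bR^E$, or it might impose a clock and fix some lengths. For $t\in V$ outside finitely many proper affine subspaces, the only ties are those that hold throughout $V$, and so $V\subset U(t)$. If $\mu$ has infinite support, a whole neighborhood of $t$ in $V$ is then compatible. If $\mu$ has a smooth unimodal density, take $J$ where the density and its derivative are non-zero. Then $\nu$ also has a smooth unimodal density when $t'$ is near $t$. This applies to every gamma distribution and to every member of the families in \cite{EW04}, although $\nu$ need not belong to those families. Some condition on the support is needed: two-state data generated at a single rate on a binary tree with at least four taxa cannot be reproduced with variable rates \cite{MMS08}.

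\medskip

In the second construction the edge-lengths may be far apart.

\begin{theorem}\label{thm:global}
Let $\cK\subset(0,\infty)^E$ be a compact set of mutually concordant vectors. There are rate distributions $\mu_t$, $t\in\cK$, with smooth, unimodal, compactly supported densities, such that all the pairs $(t,\mu_t)$ give the same leaf distribution. Conversely, in a group-based model, if $(t',\nu)$ mimics $(t,\mu)$ for some rate distributions $\mu$ and $\nu$, then $t$ and $t'$ are concordant.
\end{theorem}

\begin{proof}
The converse follows from \eqref{eq:match}, since $L_\mu$ and $L_\nu$ are strictly decreasing.

For the first assertion, list the distinct positive exponents of $t\in\cK$ in increasing order as $s=(s_1,\dots,s_m)$. By concordance, $m$ is constant and these vectors form a compact set $\cS$. We may assume $m\ge1$. It is enough to find for each $s\in\cS$ a density of the stated kind whose Laplace transform at $s_i$ depends on $i$ alone.

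For $r>0$, the Laplace transform of $H(\cdot-r)$ at $s_i$ is $\hat H(s_i)e^{-s_ir}$, where $\hat H>0$ is the transform of $H$. Let $C_j(s)$ be the convex cone generated by the vectors
\[
u_j(s,r)=\bigl(\hat H(s_i)e^{-s_ir}\bigr)_{j\le i\le m},\qquad r>0.
\]
Any $m-j+1$ of these vectors form a basis. Hence a combination of at least that many of them, with positive weights, is interior to $C_j(s)$. Conversely, every interior point is such a combination, with as many terms as we like: subtract small positive multiples of any chosen generators and represent the remainder. Such a representation of a given point survives a small perturbation of the vectors, with weights that vary continuously.

We claim that there is a $y\in\bR^m$ such that $(y_j,\dots,y_m)$ is interior to $C_j(s)$ for all $j$ and all $s\in\cS$. Take $y_m=1$, and suppose that $y_{j+1},\dots,y_m$ have been chosen. For a given $s$, write $(y_{j+1},\dots,y_m)$ as a positive combination of at least $m$ vectors $u_{j+1}(s,r_k)$. The same combination of the $u_j(s,r_k)$ is an interior point $(Y,y_{j+1},\dots,y_m)$ of $C_j(s)$. Letting $r\to\infty$ shows that $(1,0,\dots,0)$ lies in the closure of $C_j(s)$, so the point stays interior when $Y$ increases. Thus the open sets
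\[
\{s\in\cS:(Y,y_{j+1},\dots,y_m)\text{ is interior to }C_j(s)\}
\]
increase with $Y$ and cover $\cS$. By compactness one of them is $\cS$, and we take its $Y$ as $y_j$. This proves the claim.

Now fix $s\in\cS$ and write $y=\sum_kw_ku_1(s,r_k)$, with positive weights and at least $m$ distinct $r_k$. By the perturbation property, there are a neighborhood of $s$ and a number $R_0>1+\max_kr_k$ such that, for $s'$ in the neighborhood and $R\ge R_0$, a function of the form
\[
x\mapsto\bigl(1-H(x-R)\bigr)\sum_kw_k(s',R)\,H(x-r_k)
\]
has Laplace transform $y_i$ at $s_i'$ for every $i$. The weights $w_k(s',R)$ can be taken continuous and between $w_k/2$ and $2w_k$. This function is smooth, unimodal and compactly supported. Its integral is continuous in $R$, is bounded uniformly in $s'$ at $R=R_0$, and tends to infinity with $R$. So every sufficiently large value of the integral is attained throughout the neighborhood. Finitely many such neighborhoods cover $\cS$, and hence one value is attained for all $s\in\cS$. Dividing by that value gives the required densities.
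\end{proof}

\noindent{\bf Remark.}
Together the two theorems give an exact criterion. In a group-based model, if $\mu$ has infinite support, then $D(t,\mu)=0$ if and only if $U(t)$ is the line spanned by $t$.

\section{The example}
\label{section:example}

The tree of \cite{EW04} has root $v$, internal node $w$ and leaves $x,y,z$. The edges $(w,x)$ and $(w,y)$ have length $1$, the edge $(v,w)$ has unknown length $\tau>0$, and $(v,z)$ has length $1+\tau$. Sites follow the Neyman model from a known root state. We absorb a constant factor into the rates so that $\lambda(1)=1$. The seven non-zero flows then give the exponents
\[
2,\qquad 1+\tau,\qquad 3+\tau,\qquad 2+2\tau.
\]
These are ordered as follows:
\[
\begin{array}{ll}
1+\tau<2<2+2\tau<3+\tau,&\quad\tau<1,\\
1+\tau=2<2+2\tau=3+\tau,&\quad\tau=1,\\
2<1+\tau<3+\tau<2+2\tau,&\quad\tau>1.
\end{array}
\]

By Theorem~\ref{thm:global}, the data always reveal which of the three cases holds, and in general they reveal nothing more about $\tau$. Indeed, for any compact subset of $(0,1)$ or of $(1,\infty)$, a single distribution of data arises from every length in that set, each with its own smooth unimodal rate density. By Theorem~\ref{thm:local}, if the true rate distribution has infinite support, then $\tau=1$ is the only identifiable length.

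The distributions built in Theorem~\ref{thm:global} may put most of their mass on very high rates. The next result shows that large errors do not require unusual distributions.

\begin{theorem}\label{thm:gamma}
Let $\mu$ be any gamma distribution, let $\kappa>0$, and put $\sigma=\kappa\tau$. If $\kappa>\log2$, then for all large $\tau$ there is a $\nu_\tau$, with a smooth density and finite moments of all orders, such that $(\sigma,\nu_\tau)$ mimics $(\tau,\mu)$. Moreover, $\nu_\tau\to\mu$ in total variation as $\tau\to\infty$. If $\kappa<\log 2$, then for all large $\tau$ the length $\sigma$ is not compatible with $(\tau,\mu)$.
\end{theorem}

\begin{proof}
Write $L_\mu(s)=(1+\beta s)^{-\alpha}$. If $(\sigma,\nu)$ mimics $(\tau,\mu)$ and $\sigma>1$, then \eqref{eq:match} and the convexity of $\log L_\nu$ give
\[
\frac{\sigma-1}{2}\log\frac{L_\mu(1+\tau)}{L_\mu(3+\tau)}\ge\log\frac{L_\mu(3+\tau)}{L_\mu(2+2\tau)}.
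\]
The two sides tend to $\kappa\alpha$ and $\alpha\log2$. This proves the last assertion.

Suppose that $\kappa>\log2$. Let $p$ range over the smooth probability densities with mean $\alpha$ and compact support in $(0,\infty)$. The values of $\int e^{-\kappa r}p(r)\,dr$ form an interval with infimum $e^{-\kappa\alpha}<2^{-\alpha}$ and supremum $1$. Choose $p$ giving the value $2^{-\alpha}$, and put $\rho(dr)=e^{\kappa r}p(r)\,dr$. For $x\in\bR^5$ define
\[
\mu_x=(1+x_1+x_2e^{-2r})\mu,\qquad
\rho_x=(1+x_3e^{-\kappa r}+x_4re^{-\kappa r}+x_5e^{-2\kappa r})\rho.
\]
Put $\varepsilon=(\beta\tau)^{-\alpha}$, let $\rho_x^\tau$ be the image of $\rho_x$ under $r\mapsto r/\tau$, and set
\[
\nu=H(r\sqrt\tau-1)\,\mu_x+\varepsilon\rho_x^\tau .
\]
For $\nu$ to have mass $1$ and satisfy \eqref{eq:match}, it suffices that
\begin{equation}\label{eq:five}
\Bigl(L_\nu(0),\ L_\nu(2),\ \frac{L_\nu(1+\sigma)}{\varepsilon},\
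\frac{L_\nu(1+\sigma)-L_\nu(3+\sigma)}{2\varepsilon/\tau},\ \frac{L_\nu(2+2\sigma)}{\varepsilon}\Bigr)
\end{equation}
equal the same vector with $\mu,\tau$ in place of $\nu,\sigma$. As $\tau\to\infty$, that target vector tends to $(1,L_\mu(2),1,\alpha,2^{-\alpha})$.

The vector \eqref{eq:five} is an affine function of $x$. The first part of $\nu$ lives on $r\ge\tau^{-1/2}$, so its contribution to the coefficients of the last three coordinates is $O(\tau^{\alpha+1}e^{-\kappa\sqrt\tau})$. The second part contributes $O(\varepsilon)$ to the first two. Hence the affine function converges to
\[
x\mapsto\Bigl(\int d\mu_x,\ \int e^{-2r}d\mu_x,\ \int e^{-\kappa r}d\rho_x,\ \int re^{-\kappa r}d\rho_x,\ \int e^{-2\kappa r}d\rho_x\Bigr).
\]
The linear part of this limit is block diagonal, and its blocks are positive definite Gram matrices. Its value at $x=0$ is the limiting target. For large $\tau$ the equations therefore have a solution $x$, and $x\to0$. The resulting $\nu$ is a positive measure for large $\tau$ and has all the stated properties.
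\end{proof}

\noindent{\bf Remark.}
It is observed in \cite{EW04} that, for given data, the recovered edge-length depends continuously on the assumed rate distribution. Theorem~\ref{thm:gamma} shows that this continuity is not uniform in $\tau$, even for relative errors. A vanishing proportion of slow sites can change the inferred length by any given factor.

\section{Large trees}
\label{section:large}

Fix a group-based model with uniform root state, a rate distribution $\mu$, and numbers $0<f<g$. The position of the root no longer affects the data. We therefore work on an unrooted binary tree with $n$ leaves, where a flow is any element of $G^E$ that sums to zero at each internal vertex. The letters $c$ and $C$ denote positive constants that depend only on the model, $\mu$, $f$ and $g$, and may change from line to line. In particular they do not depend on the tree. We assume throughout that $n$ exceeds such a constant.

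We consider two parametrizations $t=t(\theta)$. Without a clock, $\theta$ is the vector of edge-lengths. With a clock, a root is placed on a specified edge and $\theta$ lists the $n-1$ divergence times. Let $N$ be the number of distinct linear forms $\theta\mapsto a\cdot t(\theta)$, $a\in\cA$. In both cases
\begin{equation}\label{eq:N}
2^{\lfloor n/2\rfloor}\le N\le|G|^{n-1}.
\end{equation}
The upper bound counts flows. For the lower bound, give $2\lfloor n/2\rfloor$ leaves the same non-zero label. The resulting flow is supported on $\lfloor n/2\rfloor$ vertex-disjoint paths. Their lengths are linearly independent forms in $\theta$, and every subfamily of them supports a flow.

Without a clock, $N=2^{n-1}$ for the Neyman model. For the Jukes--Cantor model, $N$ is the number of supports of flows, which is the $(2n-1)$st Fibonacci number (see \cite{SF95}).

\begin{theorem}\label{thm:typical}
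Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on some interval. In either parametrization, let the coordinates of $\theta$ be independent, with densities bounded by $K$, and suppose that $t=t(\theta)\in[f,g]^E$ almost surely. With probability at least $1-CK/N$, both of the following hold:
\begin{itemize}
\item[(i)] $t(\theta')$ is compatible with $(t,\mu)$ whenever $\|\theta'-\theta\|_\infty\le\exp(-CnN)$;
\item[(ii)] every $t'$ compatible with $(t,\mu)$ satisfies $d(t,t')\le\exp(-N/n^C)$.
\end{itemize}
On this event,
\[
\log\log\frac1{D(t,\mu)}=\log N+O(\log n).
\]
\end{theorem}

\begin{theorem}\label{thm:worst}
Let $\mu$ be a gamma distribution, possibly mixed with an atom at $0$. Under the Neyman or Jukes--Cantor model, on every binary tree with $n$ leaves,
\[
e^{-Cn}\le\sup_{t\in[f,g]^E}D(t,\mu)\le e^{-cn}.
\]
\end{theorem}

We deduce these from two estimates that involve no randomness. The first is valid for all the models of Section~\ref{section:basics}.

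\begin{proposition}\label{prop:lower}
Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on some interval. Let the distinct exponents of $t$ be at most $S$ and at least $\delta$ apart, where $0<\delta\le1$. Then every positive $t'\in U(t)$ with
\[
\max_{a\in\cA}|a\cdot(t'-t)|\le\delta^{N(t)}e^{-C(N(t)+S)}
\]
is compatible with $(t,\mu)$. Here $C$ depends only on $\mu$.
\end{proposition}

\begin{proposition}\label{prop:upper}
Let $\mu$ be any rate distribution and let $t\in[f,g]^E$.
\begin{itemize}
\item[(a)] If $N(t)\ge n^C$, then $D(t,\mu)\le\exp(-N(t)/n^C)$.
\item[(b)] If $\inf_{s\ge1}M_\mu(2s)/M_\mu(s)>0$, then $D(t,\mu)\le e^{-cn}$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Each coordinate of $\theta$ affects at most three edges, so the coefficients of the $N$ forms lie in a finite set determined by the model. The difference of two distinct forms therefore has a coefficient of absolute value at least $c$. Conditioning on the other coordinates shows that this difference lies in $[-N^{-3},N^{-3}]$ with probability at most $CKN^{-3}$.

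Hence, with probability at least $1-CK/N$, the values of the $N$ forms are $N^{-3}$ apart. Then $N(t)=N$ and every $t(\theta')$ lies in $U(t)$. We also have $S\le Cn$, $\log N\le Cn$ and $|a\cdot(t(\theta')-t)|\le Cn\|\theta'-\theta\|_\infty$. So Proposition~\ref{prop:lower} gives (i), while Proposition~\ref{prop:upper}(a) and \eqref{eq:N} give (ii). Changing one edge-length, or the time of the root in the clock-like case, changes just one coordinate of $t$. Thus (i) implies $D(t,\mu)\ge\exp(-CnN)$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Here $M_\mu(s)$ is a multiple of $(1+\beta s)^{-\alpha-1}$, so Proposition~\ref{prop:upper}(b) gives the upper bound. For the lower bound, fix an integer $p\ge2$ with $f(1+1/p)\le g$. Give one edge $e_0$ this length and all the others length $f$. In both models $\lambda$ has a single non-zero value $\lambda_1$. The exponent of a flow is $\lambda_1fi$ if the flow vanishes on $e_0$ and $\lambda_1f(i+1/p)$ otherwise, where $i\le2n$ is the size of its support. So $N(t)\le Cn$, $S\le Cn$, and we may take $\delta=c$. Changing the length of $e_0$ preserves all ties, and Proposition~\ref{prop:lower} allows a change of size $e^{-Cn}$.
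\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose that $\mu(dr)\ge\beta\,dr$ on $[r_0,r_0+w]$. In this proof write $N=N(t)$, and define $s_i,s_i'$ as in the proof of Theorem~\ref{thm:local}. Put $\varepsilon=\max_i|s_i'-s_i|$, which we may assume is at most $\delta/4$. The numbers $y_i=L_\mu(s_i)-L_\mu(s_i')$ satisfy $y_0=0$ and $|y_i|\le2\varepsilon/\delta$, because $M_\mu(s)\le1/s$.

Fix a smooth probability density $\psi$ supported in $[r_0,r_0+w/2]$, with Laplace transform $\hat\psi$. Put $h=w/(2N)$ and $z_i=e^{-hs_i'}$. The function
\[
\eta(r)=\sum_{j=0}^{N-1}b_j\psi(r-jh)
\]
is supported in $[r_0,r_0+w]$, and its Laplace transform at $s_i'$ is $\hat\psi(s_i')\sum_jb_jz_i^j$. This equals $y_i$ for every $i$ if
\[
\sum_jb_jz^j=\sum_i\frac{y_i}{\hat\psi(s_i')}\prod_{l\ne i}\frac{z-z_l}{z_i-z_l}.
\]
We have $|z_i-z_l|\ge he^{-h(S+1)}\delta|i-l|/2$ and
\[
\prod_{l\ne i}|i-l|\ge\frac{(N-1)!}{2^{N-1}}\ge\Bigl(\frac N{2e}\Bigr)^{N-1}.
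\]
Consequently $\prod_{l\ne i}|z_i-z_l|\ge(w\delta/8e)^{N-1}e^{-w(S+1)/2}$. The absolute values of the coefficients of $\prod_{l\ne i}(z-z_l)$ sum to at most $2^{N-1}$, and $\hat\psi(s_i')\ge e^{-(r_0+w)(S+1)}$. Hence
\[
\sup|\eta|\le\varepsilon\,\delta^{-N}e^{C_1(N+S)},
\]
where $C_1$ depends only on $\mu$. If $C$ is large enough, this is at most $\beta$. Then $\nu=\mu+\eta(r)\,dr$ is a probability measure satisfying \eqref{eq:match}.
\end{proof}

It remains to prove Proposition~\ref{prop:upper}. If $(t',\nu)$ mimics $(t,\mu)$, then $\varphi=L_\nu^{-1}\circ L_\mu$ carries each exponent $a\cdot t$ to $a\cdot t'$. Altering a flow along a short path adds a vector $v$ to $a$, and the same $v$ occurs for many flows. So $\varphi(s+v\cdot t)-\varphi(s)-v\cdot t'$ has many zeros. We will show that it is therefore very small, and that this forces $t'$ to be nearly proportional to $t$. The main difficulty is to control $\varphi$ in the complex plane without any assumption on $\nu$ or $t'$. We begin with three lemmas.

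\begin{lemma}\label{lem:paths}
There are at least $(n-1)/32$ disjoint sets $F_j$ of at most $15$ edges, each containing a leaf-to-leaf path $P_j$ of between $2$ and $5$ edges, with the following property. For every flow $\chi$ and every $j$, there is a flow $\eta$ supported in $F_j$ such that $\chi+\eta$ vanishes on $P_j$.
\end{lemma}

\begin{proof}
Root the tree at a leaf. Call an internal vertex {\em large} if at least three leaves lie below it, and call the other non-root vertices {\em small}. A large vertex is the nearest large ancestor of at most four leaves, so there are $V\ge(n-1)/4$ large vertices. Suppose that $p$ of them have no large child. Then $p-1$ have two large children, and the rest lie in at most $2p-1$ vertical chains. The chains contain at least $V/4-2p$ disjoint runs of four consecutive vertices. We build one set for each of the $p$ vertices and one for each run, giving at least $\max(p,V/4-p)\ge V/8$ disjoint sets.

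If $v$ is large and has no large child, let $F$ consist of all edges below $v$. One child of $v$ has exactly two leaves below it, and we let $P$ join them. Redefine $\chi$ on $F$ by sending its value on the edge above $v$ along a path through the other child to a leaf, and putting $0$ elsewhere in $F$.

For a run $v_1,v_2,v_3,v_4$, listed downwards, let $F$ consist of the three edges joining these vertices, the edges to their small children, and all edges below those children. Let $P$ join a leaf in the small subtree at $v_2$ to a leaf in the small subtree at $v_3$. Redefine $\chi$ on $F$ as follows. Send its value on the edge above $v_1$ to a leaf in the small subtree at $v_1$. Send its value on the edge from $v_4$ to its large child to a leaf in the small subtree at $v_4$. Put $0$ elsewhere in $F$.

In both cases the result is a flow that agrees with $\chi$ outside $F$ and vanishes on $P$.
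\end{proof}

\begin{lemma}\label{lem:extend}
Suppose that $L_\mu(s)=L_\nu(x)$, that $0<\rho<\min(s,x)$, and that for some $\beta\ge1$
\[
M_\mu(s)\le\beta M_\nu(x),\quad M_\mu(s-\rho)\le\beta M_\mu(s),\quad M_\nu(x-\rho)\le\beta M_\nu(x).
\]
Then $\varphi=L_\nu^{-1}\circ L_\mu$ extends holomorphically to the disc $|z-s|<\rho/(8\beta^3)$, and $|\varphi(z)-x|\le\rho$ there.
\end{lemma}

\begin{proof}
Put $M=M_\nu(x)$. For $|w-x|<\rho$ we have $|L_\nu'(w)|\le\beta M$. The Schwarz lemma then gives $|L_\nu'(w)-L_\nu'(x)|\le M/2$ for $|w-x|\le\rho/(4\beta)$. By Rouch\'e's theorem, $L_\nu$ takes each value within distance $M\rho/(8\beta)$ of $L_\nu(x)$ exactly once in this smaller disc. The resulting inverse is holomorphic, and by symmetry it is real at real points. Finally, $|L_\mu(z)-L_\mu(s)|\le\beta^2M|z-s|$ for $|z-s|<\rho$. So the inverse can be composed with $L_\mu$ on the stated disc.
\end{proof}

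\begin{lemma}\label{lem:zeros}
Let $\Phi$ be holomorphic, with $|\Phi|\le A$, on the complex $\rho$-neighborhood of a compact real interval $I$. If $\Phi$ has $Z$ distinct zeros in $I$, then $|\Phi|\le A\exp(-Ze^{-2|I|/\rho})$ on $I$.
\end{lemma}

\begin{proof}
Given $u\in I$, map the neighborhood conformally onto the unit disc, sending $u$ to $0$. The density of its hyperbolic metric is at most $2/\rho$ along $I$. So the images of the zeros have modulus at most $\tanh(|I|/\rho)\le1-e^{-2|I|/\rho}$. Dividing by the corresponding Blaschke product and applying the maximum principle gives $|\Phi(u)|\le A(1-e^{-2|I|/\rho})^Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $(t',\nu)$ mimic $(t,\mu)$. None of the constants below depends on $t'$ or $\nu$. The function $\varphi=L_\nu^{-1}\circ L_\mu$ is defined on the interval $\{s\ge0:L_\mu(s)>\nu(\{0\})\}$, which contains all the exponents of $t$. It is increasing, and
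\[
\varphi(a\cdot t)=a\cdot t'\quad(a\in\cA),\qquad \varphi'(s)=\frac{M_\mu(s)}{M_\nu(\varphi(s))}\quad(s>0).
\]

{\em Step 1: normalization.}
Fix a non-zero $\gamma\in G$. By rescaling $Q$ and the unit of length, and compensating in the rate distributions, we may assume that $\lambda(\gamma)=1$ and $g=1/5$. For a set $R$ of edges write $t(R)=\sum_{e\in R}t_e$. If $R$ is a union of paths $P_j$ from Lemma~\ref{lem:paths}, then $\gamma\one_R$ is a flow with exponent $t(R)$. Note that $2f\le t(P_j)\le1$.

Rescale $t'$, compensating in $\nu$, so that $\max_jt'(P_j)=1$. This does not change $d(t,t')$. Some edge now has $t_e'\ge1/5$, so
\begin{equation}\label{eq:ratio}
\max_et_e'/t_e\ge1.
\end{equation}
Put $b=\lceil1/(2f)\rceil$, and call a union of $b$ of the paths $P_j$ a {\em block}. For a block $R$ we have $t(R)\ge1\ge t(P_j)$ for every $j$. Since $\varphi$ is increasing, $t'(R)\ge t'(P_j)$ for every $j$ as well. Thus
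\begin{equation}\label{eq:block}
1\le t(R)\le b,\qquad 1\le t'(R)\le b.
\end{equation}

{\em Step 2: bounds on $\varphi'$.}
For two disjoint blocks $R_1,R_2$,
\[
\begin{split}
bM_\nu(1)&\ge L_\nu(t'(R_1))-L_\nu(t'(R_1\cup R_2))\\
&=L_\mu(t(R_1))-L_\mu(t(R_1\cup R_2))\ge M_\mu(2b).
\end{split}
\]
Also $M_\nu(1/2)\le2$. For a decreasing log-convex function $M$ and $x\ge1$, we have $|(\log M)'(x)|\le2\log(M(1/2)/M(1))$. Hence there is a constant $A$ such that
\begin{equation}\label{eq:harnack}
|(\log M_\mu)'|\le A\quad\text{and}\quad|(\log M_\nu)'|\le A\quad\text{on }[1,\infty).
\end{equation}

Suppose that a flow $\chi$ vanishes on disjoint blocks $R_1,\dots,R_l$. Its {\em ladder} is the sequence $s_0<\dots<s_l$, where $s_j$ is the exponent of $\chi+\gamma\one_{R_1\cup\dots\cup R_j}$ under $t$. By \eqref{eq:block}, both $s_j-s_{j-1}$ and $\varphi(s_j)-\varphi(s_{j-1})$ lie in $[1,b]$. So $\varphi'$ takes a value in $[1/b,b]$ somewhere in $[s_{j-1},s_j]$. For $j\ge2$, \eqref{eq:harnack} shows that $\varphi'$ varies by a factor of at most $e^{2Ab}$ on this interval. With $B=be^{2Ab}$ we obtain
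\begin{equation}\label{eq:lip}
1/B\le\varphi'\le B\quad\text{on }[s_1,s_l].
\end{equation}

{\em Step 3: isolating two edges.}
Let $e$ be an internal edge. In each of the four subtrees adjacent to $e$, choose a leaf nearest to $e$. It is at most $1+\log_2n$ edges away. Call these leaves $1,2$ on one side of $e$ and $3,4$ on the other. If $e$ is pendant, let $1$ and $2$ both denote its leaf, and choose $3,4$ as before. Writing $\Pi_{ij}$ for the path from $i$ to $j$, we have
\[
\one_{\Pi_{13}}+\one_{\Pi_{24}}-\one_{\Pi_{12}}-\one_{\Pi_{34}}=2\one_{\{e\}}.
\]
Let $W_e$ be the union of these four paths, so that $|W_e|\le C\log n$.

Given a flow $\chi$, put $\zeta=\chi_e$ if $\chi_e\ne0$, and $\zeta=\gamma$ otherwise. Define four {\em moves} by $v_{ij}=a(\chi+\zeta\one_{\Pi_{ij}})-a(\chi)$. They are supported in $W_e$, depend only on the restriction of $\chi$ to $W_e$, and satisfy
\begin{equation}\label{eq:isolate}
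v_{13}+v_{24}-v_{12}-v_{34}=\pm2\lambda(\zeta)\one_{\{e\}}.
\end{equation}
Choose $\Delta=C\log n$ so that $|v\cdot t|\le\Delta$ for every move $v$.

Now fix edges $e$ and $\tilde e$, and put $W=W_e\cup W_{\tilde e}$. The restriction of a flow to $W$ determines eight moves. For each of them define
\[
\Phi_v(z)=\varphi(z+v\cdot t)-\varphi(z)-v\cdot t'.
\]
Then $\Phi_v$ vanishes at the exponent of every flow having that restriction to $W$.

Suppose that $\varphi$ is defined on $[s-2\Delta,s+2\Delta]$, and that all eight functions satisfy $|\Phi_v|\le\varepsilon$ on $[s-\Delta,s+\Delta]$. Take moves $v$ for $e$ and $\tilde v$ for $\tilde e$, and put $p=v\cdot t$ and $q=\tilde v\cdot t$. The integral $\int_s^{s+q}(\varphi(u+p)-\varphi(u))\,du$ is symmetric in $p$ and $q$, as one sees by using an antiderivative of $\varphi$. Therefore
\[
\bigl|(v\cdot t)(\tilde v\cdot t')-(\tilde v\cdot t)(v\cdot t')\bigr|
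=\Bigl|\int_s^{s+q}\Phi_v-\int_s^{s+p}\Phi_{\tilde v}\Bigr|\le2\Delta\varepsilon.
\]
The expression inside the absolute value on the left is bilinear in $v$ and $\tilde v$. By \eqref{eq:isolate} and $t_e,t_{\tilde e}\ge f$, it follows that
\begin{equation}\label{eq:close}
\Bigl|\frac{t_e'}{t_e}-\frac{t'_{\tilde e}}{t_{\tilde e}}\Bigr|\le C\Delta\varepsilon.
\end{equation}
If \eqref{eq:close} holds for all pairs of edges and its right side is at most $1/2$, then \eqref{eq:ratio} gives $d(t,t')\le2C\Delta\varepsilon$. So it remains to find, for each pair of edges, a restriction to $W$ and a point $s$ for which $\varepsilon$ is small.

{\em Step 4: proof of (a).}
Put $k=\lceil2\Delta\rceil+3$. At most $|W|$ of the paths $P_j$ meet $W$, so there are disjoint blocks $R_1,\dots,R_{2k}$ avoiding $W$. Let $F$ be the union of the sets $F_j$ belonging to the paths in these blocks. Then $|F\cup W|\le C\log n$.

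Choose one flow for each of the $N(t)$ exponents. The exponents lie in $[0,Cn]$, and there are at most $|G|^{|F\cup W|}\le n^C$ possible restrictions to $F\cup W$. So some $Z\ge N(t)/n^C$ of the chosen flows agree on $F\cup W$ and have exponents in a common interval of length $1$. By Lemma~\ref{lem:paths}, adding one and the same flow supported in $F$ makes them all vanish on the $2k$ blocks. Do this, and let $s_0,\dots,s_{2k}$ be the ladder of one of the resulting flows. Then add $\gamma\one_{R_1\cup\dots\cup R_k}$ to all of them. Because the flows agree on $F$, each of these two operations translates all their exponents by the same amount. We now have $Z$ flows with a common restriction to $W$ and with distinct exponents in $[s_k-1,s_k+1]$. We use the moves of this restriction, and take $s=s_k$.

By \eqref{eq:harnack} and \eqref{eq:lip}, Lemma~\ref{lem:extend} applies at every $u\in[s_2,s_{2k}]$, with $\rho=1$ and $\beta=\max(B,e^A)$. The local extensions agree on overlaps, since they agree on the real axis. So $\varphi$ is holomorphic on the $\rho_0$-neighborhood of $[s_2,s_{2k}]$, where $\rho_0=1/(8\beta^3)$, and $|\varphi(z)-\varphi(u)|\le1$ whenever $|z-u|<\rho_0$.

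By the choice of $k$, the interval $[s_2,s_{2k}]$ contains $[s-2\Delta-1,s+2\Delta+1]$. Thus each $\Phi_v$ is holomorphic on the $\rho_0$-neighborhood of $I=[s-\Delta-1,s+\Delta+1]$. By \eqref{eq:lip}, we have $|v\cdot t'|=|\varphi(s+v\cdot t)-\varphi(s)|\le B\Delta$, and $|\Phi_v|\le2B\Delta+2$ on this neighborhood. Since $\Phi_v$ has $Z$ zeros in $I$, Lemma~\ref{lem:zeros} allows us to take
\[
\varepsilon=(2B\Delta+2)\exp\bigl(-Ze^{-4(\Delta+1)/\rho_0}\bigr).
\]
As $\Delta=O(\log n)$, the right side of \eqref{eq:close} is at most $n^{C_1}\exp(-N(t)/n^{C_1})$ for some constant $C_1$. Suppose that $X=N(t)/n^{C_1+1}\ge1$. Then this bound equals $n^{C_1}e^{-nX}$, which is at most $e^{-X}/2$ for large $n$. Hence $d(t,t')\le e^{-X}$, which proves (a).

{\em Step 5: proof of (b).}
Now take $k=\lfloor cn\rfloor$, with $c$ so small that there are disjoint blocks $R_1,\dots,R_{4k}$ avoiding $W$. Let $s_0,\dots,s_{4k}$ be the ladder of the zero flow. All the flows in this ladder vanish on $W$, and we use the moves of that restriction. Put $s=s_{2k}$ and $x=\varphi(s)$, so that $s-k\ge s_k$ and $x-k\ge\varphi(s_k)$. Since $s_k\ge k$ and $s\le2bk$, the hypothesis on $\mu$ gives
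\[
M_\mu(s-k)\le M_\mu(s_k)\le CM_\mu(s).
\]
Together with \eqref{eq:lip}, this yields
\[
M_\nu(x-k)\le M_\nu(\varphi(s_k))\le BM_\mu(s_k)\le CBM_\mu(s)\le CB^2M_\nu(x).
\]
So Lemma~\ref{lem:extend} applies with $\rho=k$ and a constant $\beta$. It shows that $\varphi$ is holomorphic, with $|\varphi-x|\le k$, on a disc about $s$ of radius $3\rho_1$, where $cn\le\rho_1\le k$.

For large $n$ we have $\Delta\le\rho_1$. Each $\Phi_v$ is then holomorphic on the $\rho_1$-neighborhood of $I=[s-\rho_1,s+\rho_1]$. It is bounded there by $3k$, because $|v\cdot t'|=|\varphi(s+v\cdot t)-x|\le k$. It vanishes at every $s_j\in I$, and there are at least $\rho_1/b$ of these. Lemma~\ref{lem:zeros} gives $\varepsilon=3k\exp(-e^{-4}\rho_1/b)$, and (b) follows from Step 3.
\end{proof}

\section{Conclusions and Future Research}
\label{section:conclusion}

Identifiability within the gamma family gives no protection against alternatives outside it. Even if the true rates are exactly gamma, generic edge-lengths on any tree can be moved in every direction without affecting the data. With three taxa the effect on a deep divergence time can be arbitrarily large, and the competing rate distribution can be very close to the true one.

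Dense taxon sampling changes the picture. For group-based models with edge-lengths bounded above and below, the ambiguity typically persists, but it is doubly exponentially small in the number of taxa. This is a statement about infinitely long sequences. It does not say that comparable accuracy is attainable from an alignment of realistic length, and the sampling cost of leaving the rate distribution unspecified is a separate question.

Two mathematical problems remain. Our upper and lower bounds on $\log(1/D)$ for typical edge-lengths differ by a power of $n$, and it would be good to know the correct power. Also, the constructions apply to all reversible models, whereas the upper bounds use the fact that a group-based model reveals each value $L_\mu(a\cdot t)$ separately. We do not know whether the decay is doubly exponential for the general time-reversible model.

\end{document}
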